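\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Mo}{M_{\rm opt}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}

\title{Gaussian law of diminishing returns in random generalized\\ multi-dimensional knapsack problems with equal profits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized multidimensional knapsack problem (GMDKP) allows up to $L$ copies of each of $N$ item types. Consider equal profits and $\alpha N$ constraints with independent Gaussian weights. A replica computation by Nakamura, Takahashi and Kabashima indicates that $L$ first enters the optimal profit in the term of order $\sqrt N$, and that the coefficient $\Mo(L)$ of this term nearly saturates at $L\approx10$. We prove upper and lower bounds on the gain from raising $L$, without assuming replica symmetry. We define $\Mo$ as an upper limit in $N$ of medians, and take $L$ larger than the mean number of copies per type that the capacity admits. The results are as follows.
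(1) No finite $L$ is optimal. For fixed parameters, both $\Mo(L+1)-\Mo(L)$ and $\Mo(\infty)-\Mo(L)$ are positive and decay as $\exp(-\Theta(L^2))$.
(2) For all $N$ outside a set of arbitrarily small logarithmic density, bounds of the same form hold with high probability for individual instances, and for the part above $L$ of every optimal packing of the uncapped problem. Their constants depend on the excluded density.
(3) The saturation is not uniform in $\alpha$. As $\alpha\to0$, the cap $L\approx\alpha^{-\kappa}$ secures a fraction $\sqrt{\min\{\kappa,1\}}$ of $\Mo(\infty)$, and every fixed cap secures a vanishing fraction.
\end{abstract}

\section{Introduction}

Knapsack problems ask for the most profitable collection of items that respects given limits on weight \cite{KPP}. In applications there are often many limits, and several copies of each item are in stock. The generalized multidimensional knapsack problem (GMDKP) has both features:
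\begin{gather*}
\mathop{\rm maximize}_{x}\ U=\sum_{i=1}^N v_ix_i,\\
\text{subject to }\ \sum_{i=1}^N w_{\mu i}x_i\le C_\mu\quad(\mu=1,\dots,K),\qquad x_i\in\{0,1,\dots,L\}.
\end{gather*}
We call $L$ the \emph{cap}. It is what distinguishes GMDKP from the 0-1 problem, whose random version was analyzed with the replica method by Korutcheva et al.\ \cite{KOL}.

Nakamura, Takahashi and Kabashima \cite{NTK} extended that analysis to a general cap, which they denote by $x^{\max}$. For equal profits and $K=\alpha N$, they found that the cap first enters the optimum through the coefficient $\Mo$ of a term of order $\sqrt N$. Their numerical solution of the replica symmetric (RS) equations shows $\Mo$ increasing with $L$ and nearly saturating at $L\approx10$.

This observation raises three questions. The first is whether the gain ever stops. The second is how much is left to gain, in particular when the cap is removed. A few types might then be used of order $\sqrt N$ times, which a computation at fixed $L$ cannot detect. The third is whether one moderate cap is adequate for every $\alpha$.

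The closest earlier work concerns perceptrons, since GMDKP with equal profits is a perceptron problem with nonnegative integer couplings of prescribed sum. The dependence of storage capacity on the number of coupling levels was computed with replicas in \cite{GS,BGLSZ}, and the latter work fits a power law to its saturation. There, more levels amount to a finer grid. In GMDKP the capacities fix the mean multiplicity, so more levels amount to a longer tail. Rigorous results for half-space constraints include bounds from Gaussian comparison \cite{Stojnic}, sharp threshold theorems \cite{Xu,NS,Alt}, and the capacity of the Ising perceptron at zero margin, subject to numerical conditions \cite{DS,Huang}. For recent work on limiting free energies see \cite{OAI,CM}. Altschuler, Ascoli and Perkins \cite{AAP} study integer points with nonzero coordinates in an intersection of random \emph{symmetric} slabs. Under a second moment condition, which they verify for wide slabs, typical solutions have a discrete Gaussian profile. The single-site weight in the RS solution of \cite{NTK} is also a discrete Gaussian, which suggests a Gaussian rate of saturation. To our knowledge, neither such a rate nor strict monotonicity in $L$ has been proved for GMDKP.

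We answer the three questions by comparing different caps directly, without a formula for $\Mo$. The weight of a type, averaged over the constraints, fluctuates on the scale $K^{-1/2}$ and acts as a hidden random profit. A fraction of about $e^{-s^2/2}$ of the types is lighter than average by $s$ standard deviations. One more copy of such a type saves an amount proportional to $s$, and adds variance of order $L$ to the loads. We prove that the cost is linear in this variance, so that taking $s$ of order $L$ gives a net gain. For the converse we show that a packing with a tail heavier than Gaussian has too little entropy to make use of its variance, and that the same variance can be spent profitably on light types.

Section 2 defines the ensemble. Section 3 proves the two-sided bounds for fixed $\alpha$, and Section 4 treats small $\alpha$. Section 5 summarizes the results and their limitations. The supporting estimates are proved in two appendices.

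\section{Problem setup}

We use the ensemble of \cite{NTK} with equal profits.
\begin{itemize}
\item There are $K=\lfloor\alpha N\rfloor$ constraints, each of capacity $CN$, where $\alpha,C>0$.
\item Every profit equals $V>0$.
\item The weights are $w_{\mu i}=W+\sigma_Wg_{\mu i}$, where $W,\sigma_W>0$ and $G=(g_{\mu i})$ has independent standard Gaussian entries.
\item The cap $L$ is an integer larger than $\rho=C/W$, or $L=\infty$.
\end{itemize}
Put $\lambda=\sigma_W/W$. We write $|x|$ for the $\ell_1$ norm and $\|x\|$ for the Euclidean norm. A packing $x$ is feasible exactly when
\begin{equation}\label{feas}
|x|+\lambda\max_\mu(Gx)_\mu\le\rho N .
\end{equation}
Let $U_N(L)$ be the optimal profit, and define $M_N(L)$ by
\[
U_N(L)=V\bigl(\rho N+M_N(L)\sqrt N\bigr).
\]
Let $\widetilde M_N(L)$ be the smallest median of $M_N(L)$, and set
\[
\Mo(L)=\limsup_{N\to\infty}\widetilde M_N(L).
\]
This is finite by Lemma \ref{apriori} below. Whenever $M_N(L)$ converges to a constant, as the replica method presumes, $\Mo(L)$ is that constant. In $\Mo(\infty)$ the cap is removed \emph{before} $N\to\infty$.

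We write $\phi$ for the standard Gaussian density and $H(s)=\int_s^\infty\phi$. ``With high probability'' (w.h.p.) means with probability tending to one. The upper logarithmic density of $\mathcal B\subset\mathbb N$ is $\limsup_n(\log n)^{-1}\sum_{N\in\mathcal B,\,N\le n}1/N$.

\section{Analysis of the optimal solution}

The first result concerns the coefficient $\Mo$.

\begin{theorem}\label{main}
Fix $\alpha,\rho,\lambda>0$. There are $a,b>0$ such that, for every integer $L>\rho$,
\[
e^{-bL^2}\le \Mo(L+1)-\Mo(L)\le \Mo(\infty)-\Mo(L)\le b\,e^{-aL^2}.
\]
\end{theorem}

Thus the smallest cap that comes within $\varepsilon$ of $\Mo(\infty)$ is of order $\sqrt{\log(1/\varepsilon)}$ as $\varepsilon\to0$. The second result concerns individual instances and their optimal packings.

\begin{theorem}\label{inst}
Fix $\alpha,\rho,\lambda>0$ and $\omega\in(0,1)$. There are $a,b>0$ with the following property. For every integer $L>\rho$ there is a set $\cS$ of sizes, whose complement has upper logarithmic density at most $\omega$, such that w.h.p.\ as $N\to\infty$ in $\cS$,
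\begin{equation}\label{inst1}
e^{-bL^2}\le M_N(L+1)-M_N(L)\le M_N(\infty)-M_N(L)\le b\,e^{-aL^2},
\end{equation}
and every optimal packing $x$ of the uncapped problem satisfies
\begin{equation}\label{inst2}
e^{-bL^2}\le\frac1N\sum_{i:\,x_i>L}x_i^2\le b\,e^{-aL^2}.
\end{equation}
If $\widetilde M_N(L)$ converges for every integer $L>\rho$, then it also converges for $L=\infty$, and one may take $\cS=\mathbb N$.
\end{theorem}

In the proofs we use the normalized deficit and its median,
\[
D_N(L)=-M_N(L)/\lambda,\qquad d_N(L)=-\widetilde M_N(L)/\lambda .
\]
By \eqref{feas}, an optimal packing satisfies $\max_\mu(Gx)_\mu\le D_N(L)\sqrt N$. Limits are taken along an infinite set of sizes $N$, and inequalities involving $N$ are meant for large $N$.

\subsection*{Auxiliary systems}

Let $Y\subset\R^d$ be finite and let $\Gamma$ be a $k\times d$ standard Gaussian matrix. We call the entries of $\Gamma y$ the \emph{loads} of $y$, and put
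\[
P_k(Y,u)=\Prob\Bigl(\min_{y\in Y}\max_{\mu\le k}(\Gamma y)_\mu\le u\Bigr).
\]
This depends only on the inner products within $Y$. A sequence of deterministic sets $Y=Y_N$ \emph{attains} $t$ if there are $t_N\to t$ and $p<\infty$ with
\[
P_K(Y_N,t_N\sqrt N)\ge N^{-p}.
\]
If such sets are split into polynomially many parts, one part for each $N$ still attains $t$. We call this operation \emph{slicing}.

Let $\Omega_L(N,T)$ be the set of nonnegative integer vectors of length $N$ with entries at most $L$ and sum $T$. Let
\[
\cE(J,\tau)=\{\sqrt\tau\,e_1,\dots,\sqrt\tau\,e_J\}\subset\R^J .
\]
Passing from $Y$ to $Y\times\cE(J,\tau)$ adds to the loads one of $J$ independent noise vectors of variance $\tau$, chosen freely, as in the random energy model \cite{Derrida}. Passing to $Y\times\{\sqrt\tau\}$ adds noise with no choice.

We use three classical inequalities. Here $\gamma$ is standard Gaussian measure.
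\begin{itemize}
\item[(G)] \emph{Gordon's comparison} \cite[Theorem 1.1]{Gordon}, applied to the arrays of loads. If $f:Y\to Y'$ preserves norms and $f(y)\cdot f(y')\le y\cdot y'$ for all $y,y'$, then $P_k(Y',u)\ge P_k(Y,u)$. For a map that preserves norms, the second condition says that distances do not decrease.
\item[(I)] \emph{Isoperimetry} \cite{Borell75}. If $\gamma(E)\ge1-H(s)$, the closed $\delta$-neighborhood of $E$ has measure at least $1-H(s+\delta)$.
\item[(R)] \emph{Reverse hypercontractivity} \cite{Borell82,MORSS}. For independent standard Gaussian vectors $z,z'$, Borel sets $E,F$, and $0<\theta<1$,
\[
\Prob\bigl(z\in F,\ \sqrt{1-\theta}\,z+\sqrt\theta\,z'\in E\bigr)\ge\bigl(\gamma(E)\gamma(F)\bigr)^{1/(1-\sqrt{1-\theta})}\ge\bigl(\gamma(E)\gamma(F)\bigr)^{2/\theta}.
\]
\end{itemize}

The next three statements are proved in Appendix A. Their constants depend only on $\alpha$ and $\rho$, and in particular not on the cap.

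\begin{lemma}\label{apriori}
There are $B,R\ge1$ such that w.h.p., for every cap $\rho<L\le\infty$, we have $|D_N(L)|\le B$ and every optimal packing satisfies $\|x\|\le R\sqrt N$.
\end{lemma}

Suppose that $t_N\to t$ and that $\Prob(D_N(L)\le t_N)$ stays bounded away from zero. Lemma \ref{apriori} and slicing by $|x|$ give sets
\begin{equation}\label{start}
X\subset\Omega_L(N,T)\cap\{\|x\|\le R\sqrt N\},\qquad T=\rho N+O(\sqrt N),
\end{equation}
that attain $t$. This applies in particular when $d_N(L)\to t$.

The following lemma says that extra noise costs an amount proportional to its variance, rather than its standard deviation. Put $r=\max\{2R+2,\,3/\rho,\,B+3\}$.

\begin{lemma}\label{noise}
There is a constant $A_2$ with the following property. Let $Y$ be a finite subset of the ball of radius $r$. Suppose that $y\cdot u=\beta\ge1/r$ for all $y\in Y$, where $u$ is a unit vector. If $|t|\le r$, $0<\epsilon\le1$, $0\le\Delta\le\epsilon$ and $K\le K'\le(1+\epsilon)K$, then for large $K$
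\[
P_{K'}\bigl(Y\times\{\sqrt\Delta\},\,t+A_2\epsilon\bigr)\ge P_K(Y,t)-e^{-cK},\qquad c=c(r,\epsilon)>0 .
\]
\end{lemma}

A small auxiliary system can be built from real items, at a linear cost. We regard $\Omega_L(N,T)$ as a subset of $\Omega_L(N+1,T)$ by appending a zero.

\begin{proposition}\label{transfer}
There are $A_0,A_1\ge1$ and $0<\epsilon_0\le1/(2A_0)$ with the following property. Let $\rho<L\le\infty$, $|t|\le B+1$ and $0<\epsilon\le\epsilon_0$. Suppose that $X\times Z$ attains $t$, where
\begin{itemize}
\item $X\subset\Omega_L(N+1,T)$, $|T-\rho N|\le\epsilon N$, and $\|x\|\le2R\sqrt N$ on $X$;
\item $Z$ has at most $e^{\epsilon N}$ points, whose squared norms are equal and at most $\epsilon N$.
\end{itemize}
Then $D_{N'}(L)\le t+A_1\epsilon$ w.h.p., for any sizes $N'$ with $\log(N'/N)\to A_0\epsilon$.
\end{proposition}

The conclusion concerns a slightly larger instance, and we account for this as follows. Fix $\Lambda\ge0$. Call $t_*$ a \emph{floor} for the cap $L$, along the given sizes $N$, if
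\[
\liminf d_{N'}(L)\ge t_*-\Lambda\delta\qquad\text{whenever }\log(N'/N)\to\delta\in(0,1).
\]
For example, $-\Mo(L)/\lambda$ is a floor along any set of sizes, with $\Lambda=0$. Every floor is at most $B$. Under the hypotheses of Proposition \ref{transfer}, every floor $t_*$ for $L$ satisfies
\begin{equation}\label{floor}
t_*\le t+A\epsilon,\qquad A=A_1+\Lambda A_0 .
\end{equation}

\subsection*{Case of one additional copy}

The following lemma converts noise into a gain by using the light types.

\begin{lemma}\label{shift}
Let $s>0$, $0<\nu\le H(s)/4$, $n=\lfloor\nu N\rfloor$ and $\ell=\min\{L,8\rho/H(s)\}$. Let $X\subset\Omega_L(N,T)$ with $T\le2\rho N$, let $Z$ be finite, and let $(2\ell+1)n\le\Delta=O(N)$. Put
\[
X'=\Bigl\{x'\in\Omega_{L+1}(N,T+n):\ \|x'\|^2\le\max_{x\in X}\|x\|^2+\Delta\Bigr\}.
\]
If $X\times Z\times\{\sqrt\Delta\}$ attains $t$, then $X'\times Z\times\{\sqrt{\Delta'}\}$ attains $t-s\nu/\sqrt\alpha$ for some $\Delta'=\Delta'_N\in[0,\Delta]$.
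\end{lemma}

\begin{proof}
Let $\Gamma$ be the matrix acting on the product, and $\bar g$ its vector of column means. Denote the first $N$ means by $\bar g_i$ and the last by $\bar g_0$. If $\Pi$ is the projection of $\R^K$ orthogonal to $\mathbf 1$, then
\begin{equation}\label{split}
\Gamma y=\Pi\Gamma y+(\bar g\cdot y)\mathbf 1,
\end{equation}
and $\Pi\Gamma$ is independent of $\bar g$.

Call $i\le N$ light if $\bar g_i\le-s/\sqrt K$. Except with probability $e^{-\Omega(\sqrt N)}$, at least $3H(s)N/4$ types are light and $|\bar g_0|\le N^{-1/4}$. We work on this event. Form as many disjoint blocks of $n$ light types as possible, in increasing order of index. The blocks cover at least $H(s)N/4$ types. By averaging, each $x\in X$ has a block $S$ with $x(S):=\sum_{i\in S}x_i\le\ell n$.

There are polynomially many block numbers and values of $x(S)$. Hence there are deterministic integers $k$ and $\sigma\le\ell n$ such that the following has probability at least $N^{-O(1)}$: the event above holds, the $k$th block $S$ exists, and some point with $x(S)=\sigma$ has all loads at most $t_N\sqrt N$.

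Condition on $\bar g$, which fixes $S$. Put $\Delta'=\Delta-2\sigma-n\ge0$. On the points with $x(S)=\sigma$, the map
\[
(x,z,\sqrt\Delta)\longmapsto(x+\mathbf 1_S,\,z,\,\sqrt{\Delta'})
\]
preserves all inner products, because $(x+\mathbf 1_S)\cdot(\tilde x+\mathbf 1_S)=x\cdot\tilde x+2\sigma+n$. It therefore preserves the joint conditional law of the first terms in \eqref{split}. It changes the coefficient of $\mathbf 1$ by
\[
\sum_{i\in S}\bar g_i+(\sqrt{\Delta'}-\sqrt\Delta)\bar g_0\le-\frac{sn}{\sqrt K}+O(N^{1/4}).
\]
Its image lies in $X'\times Z\times\{\sqrt{\Delta'}\}$. Averaging over $\bar g$ proves the lemma.
\end{proof}

\begin{proposition}\label{gain}
There is $b=b(\alpha,\rho,\Lambda)$ such that the following holds for every integer $L>\rho$. If $d_N(L)\to t$ and $t_*$ is a floor for $L+1$, then $t_*\le t-e^{-bL^2}$.
\end{proposition}

\begin{proof}
Take $X$ as in \eqref{start}, and set
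\[
s=3L\sqrt\alpha\,(A+A_2+1),\qquad
\epsilon=\min\Bigl\{\tfrac34LH(s),\ \epsilon_0,\ \frac1{A+1}\Bigr\},\qquad \nu=\frac{\epsilon}{3L}.
\]
Apply Lemma \ref{noise} to $X/\sqrt N$ with $u=\mathbf 1/\sqrt N$. It shows that $X\times\{\sqrt{\epsilon N}\}$ attains $t+A_2\epsilon$. Since $\epsilon N\ge(2L+1)\nu N$, Lemma \ref{shift} applies. It gives sets $X'\times\{\sqrt{\Delta'}\}$, with cap $L+1$ and $\Delta'\le\epsilon N$, that attain
\[
t+A_2\epsilon-s\nu/\sqrt\alpha=t-(A+1)\epsilon .
\]
They satisfy the hypotheses of Proposition \ref{transfer} with this $\epsilon$. Hence \eqref{floor} gives $t_*\le t-\epsilon$. Finally $\epsilon\ge e^{-bL^2}$, because $s$ is a constant multiple of $L$.
\end{proof}

\subsection*{Case of unlimited copies}

We first show that a choice among few large noise vectors can be replaced by plain noise together with a choice among small noise vectors.

\begin{lemma}\label{compress}
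Fix $h>0$ and $0<\theta<1$. If $Y\times\cE(J,\tau)$ attains $t$ and $J\le e^{hN}$, then
\[
Y\times\cE(J',\theta\tau)\times\{\sqrt{(1-\theta)\tau}\},\qquad J'=\lfloor e^{3hN/\theta}\rfloor,
\]
attains $t$.
\end{lemma}

\begin{proof}
Given the matrix $\Gamma$ acting on $Y$, let $E$ be the set of $z\in\R^K$ such that $\Gamma y+\sqrt\tau z\le t_N\sqrt N\,\mathbf 1$ for some $y\in Y$. The hypothesis gives $\E\min\{1,J\gamma(E)\}\ge N^{-p}$. So $\gamma(E)\ge N^{-p}/(2J)$ with probability at least $N^{-p}/2$. Fix such a $\Gamma$, and let
\[
F=\bigl\{z:\ \Prob_{z'}(\sqrt{1-\theta}\,z+\sqrt\theta\,z'\in E)<1/J'\bigr\}.
\]
If $\gamma(F)\ge1/2$, then (R) gives $1/J'\ge e^{-2hN/\theta-o(N)}$, which is false. Thus the column carrying the plain noise lies outside $F$ with probability at least $1/2$. In that case one of the $J'$ other columns succeeds with probability at least $1-1/e$.
\end{proof}

For a fixed integer $L>\rho$, write $x=x^{\le}+x^{>}$. The \emph{tail} $x^{>}$ keeps the entries larger than $L$ and is zero elsewhere.

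\begin{proposition}\label{tail}
There are $a,b,A'>0$, depending only on $\alpha,\rho,\Lambda$, with the following property. Let $X$ be as in \eqref{start} with cap $\infty$, and let it attain $t$, where $|t|\le B$. Suppose that $|x^{>}|$ and $\tau=\|x^{>}\|^2$ are constant on $X$, and that $\tau/N\to v$.
\begin{enumerate}
\item[(i)] Every floor $t_*$ for the cap $L$ satisfies $t_*\le t+A'\sqrt v$.
\item[(ii)] If $t$ is a floor for the cap $\infty$, then $v\le b\,e^{-aL^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X^{\le}=\{x^{\le}:x\in X\}$. Let $J$ be the number of distinct tails, and use the tails to label the basis of $\R^J$. The map $x\mapsto(x^{\le},\sqrt\tau\,e_{x^{>}})$ preserves norms. It preserves the inner product of two packings with the same tail. For different tails it does not increase the inner product, since all entries are nonnegative. By (G),
\begin{equation}\label{rem}
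X^{\le}\times\cE(J,\tau)\quad\text{attains }t .
\end{equation}
Here $X^{\le}\subset\Omega_L(N,T-|x^{>}|)$, $|x^{>}|\le\tau/L$, and $v\le R^2$.

(i) A tail is a nonnegative integer vector of sum at most $\tau$, so
\[
J\le\binom{N+\tau}{\tau}=\sum_k\binom Nk\binom\tau k\le\sum_k\frac{(N\tau)^k}{k!^2}\le e^{2\sqrt{N\tau}} .
\]
If $2\sqrt v<\epsilon_0$, then \eqref{floor} applies to \eqref{rem} with every $\epsilon\in(2\sqrt v,\epsilon_0]$, and gives $t_*\le t+2A\sqrt v$. Otherwise $t_*-t\le2B\le4B\sqrt v/\epsilon_0$.

(ii) Put $s=3A\sqrt\alpha$. Choose $c>0$, independent of $L$, such that
\[
c\Bigl(\frac{16\rho}{H(s)}+1\Bigr)\le\frac13,\qquad
cR^2\le\min\Bigl\{\frac{H(s)}4,\ \frac{\epsilon_0}2,\ \frac1{3A}\Bigr\},
\]
and put $\theta=c/9$. We claim that for $L\ge1/c$,
\begin{equation}\label{claim}
v\le\theta^{-2}\sum_{k>L}e^{-\theta^2k^2}.
\end{equation}
This gives (ii) with $a=\theta^2$, since smaller $L$ are covered by $v\le R^2$.

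Suppose that \eqref{claim} fails. Summing $e^{-\theta^2\|y\|^2}$ over all possible tails $y$ gives
\[
J\le e^{\theta^2\tau}\Bigl(1+\sum_{k>L}e^{-\theta^2k^2}\Bigr)^N\le e^{3\theta^2vN}.
\]
Put $\nu=cv>0$ and $\Delta=(1-\theta)\tau$. By Lemma \ref{compress}, the sets $X^{\le}\times\cE(J',\theta\tau)\times\{\sqrt\Delta\}$ attain $t$, where $J'\le e^{9\theta vN}=e^{\nu N}$. The choice of $c$ ensures that Lemma \ref{shift} applies with these $s$ and $\nu$. Therefore
\[
X'\times\cE(J',\theta\tau)\times\{\sqrt{\Delta'}\}\quad\text{attains }\ t-3A\nu .
\]

Because there is no cap, the remaining noise can be produced by a single new type. Put $k=\lfloor\sqrt{\Delta'}\rfloor=O(\sqrt N)$ and
\[
X''=X'\times\{k\},\qquad Z=\cE(J',\theta\tau)\times\{\sqrt{\Delta'-k^2}\}.
\]
No inner product changes, so $X''\times Z$ attains $t-3A\nu\ge-B-1$.

We check the hypotheses of Proposition \ref{transfer} for the cap $\infty$ and $\epsilon=2\nu\le\epsilon_0$. Points of $X''$ have squared norm at most $3R^2N$. Their sum is $T-|x^{>}|+\lfloor\nu N\rfloor+k$, which is within $2\nu N$ of $\rho N$ because $|x^{>}|\le c\tau$. The set $Z$ has at most $e^{\nu N}$ points, each of squared norm $\theta\tau+O(\sqrt N)\le2\nu N$. Now \eqref{floor} gives $t\le t-3A\nu+2A\nu$, a contradiction.
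\end{proof}

\subsection*{Proofs of the two theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\Lambda=0$. For every cap, $d_*(L)=\liminf_N d_N(L)=-\Mo(L)/\lambda$ is a floor along any set of sizes. Along sizes with $d_N(L)\to d_*(L)$, Proposition \ref{gain} gives $d_*(L+1)\le d_*(L)-e^{-bL^2}$.

Next take sizes with $d_N(\infty)\to d_*(\infty)$, and sets as in \eqref{start}. Slice by $|x^{>}|$ and $\|x^{>}\|^2$, and pass to a subsequence on which $\tau/N$ converges. The two parts of Proposition \ref{tail} give $d_*(L)\le d_*(\infty)+A'\sqrt b\,e^{-aL^2/2}$. The middle inequality of the theorem is monotonicity in the cap. Multiplying by $\lambda$ and adjusting the constants completes the proof.
\end{proof}

For Theorem \ref{inst} we need the median at the size $N$ itself to give a floor. Call an infinite set $\cS$ \emph{regular} for the cap $L$ if
\[
\limsup\bigl(d_N(L)-d_{N^+}(L)\bigr)\le\Lambda\delta,\qquad
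\limsup\bigl(d_{N^-}(L)-d_N(L)\bigr)\le\Lambda\delta
\]
whenever $N\to\infty$ in $\cS$ and $\log(N^\pm/N)\to\pm\delta$ with $0<\delta<1$. Appendix B proves the following.

\begin{lemma}\label{regular}
There is $A_3=A_3(\alpha,\rho)$ such that, for every cap $\rho<L\le\infty$ and every $\Lambda>5A_3$, there is a regular set whose complement has upper logarithmic density at most $5A_3/\Lambda$. Along any regular set, for any $\Lambda\ge0$, $D_N(L)-d_N(L)\to0$ in probability.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{inst}]
Take $\Lambda=15A_3/\omega$, and let $\cS$ be the intersection of the regular sets for $L$, $L+1$ and $\infty$. It suffices to treat subsequences on which the three medians converge, say to $t_L\ge t_{L+1}\ge t_\infty$. Each limit is a floor for its cap, and is the limit in probability of the corresponding $D_N$. As in the preceding proof, Propositions \ref{gain} and \ref{tail} give
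\[
e^{-bL^2}\le t_L-t_{L+1}\le t_L-t_\infty\le A'\sqrt b\,e^{-aL^2/2}.
\]
This yields \eqref{inst1} after a change of constants.

Put $v_-=e^{-2bL^2}/A'^2$ and $v_+=b\,e^{-aL^2}$. Suppose that, with probability bounded below on a subsequence, some optimal uncapped packing has $\|x^{>}\|^2/N\notin[v_-/2,2v_+]$. Slicing and passing to a further subsequence give sets as in Proposition \ref{tail} that attain $t_\infty$ and have $v\notin(v_-/2,2v_+)$. But part (i) gives $v\ge v_-$ and part (ii) gives $v\le v_+$. This proves \eqref{inst2}.

Finally, suppose that the medians converge for all finite caps. Then $\liminf_N\widetilde M_N(\infty)\ge\sup_{L<\infty}\Mo(L)$, which equals $\Mo(\infty)$ by Theorem \ref{main}. So they converge for $L=\infty$ too, and $\mathbb N$ is regular for every cap.
\end{proof}

\section{Saturation when the constraints are few}

The constants above depend on $\alpha$. We now show that no fixed cap is adequate for all $\alpha$. For an integer $L>\rho$, define $z_L$ and $F(L)$ by
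\[
H(z_L)=\rho/L,\qquad F(L)=L\phi(z_L)=L\int_0^{\rho/L}H^{-1}(p)\,dp .
\]
Note that $F(L)\sim\rho\sqrt{2\log L}$ as $L\to\infty$.

\begin{theorem}\label{small}
Fix $\rho,\lambda>0$ and let $\alpha\to0$, after $N\to\infty$. For a fixed integer $L>\rho$,
\[
\Mo(L)\sim\lambda F(L)/\sqrt\alpha .
\]
If $L=L(\alpha)\to\infty$, or $L=\infty$, then
\[
\Mo(L)\sim\lambda\rho\sqrt{\frac{2\log\min\{L,1/\alpha\}}{\alpha}} .
\]
In particular, $\Mo(L)/\Mo(\infty)$ tends to $0$ for fixed $L$, and to $\sqrt{\min\{\kappa,1\}}$ for $L=\lceil\alpha^{-\kappa}\rceil$ with $\kappa>0$.
\end{theorem}

The first formula agrees with the expression found in \cite{NTK} for \emph{unequal} profits, if their standard deviation is set to $V\lambda/\sqrt K$. This is the size of the hidden profit described in the introduction.

\begin{proof}
Let $\bar g_i$ be the column means of $G$. The variables $\eta_i=-\sqrt K\,\bar g_i$ are independent standard Gaussians.

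\emph{Upper bounds.} The largest load is at least the mean load. So \eqref{feas} gives $M_N(L)\le\lambda\,\eta\cdot x/\sqrt{KN}$ for an optimal $x$. By Lemma \ref{apriori}, $|x|=\rho N+O(\sqrt N)$ w.h.p. For finite $L$, the law of large numbers gives
\[
\eta\cdot x\le z_L|x|+L\sum_i(\eta_i-z_L)_+=(F(L)+o(1))N
\]
w.h.p. Hence $\Mo(L)\le\lambda F(L)/\sqrt\alpha$ for every $\alpha$.

For $L=\infty$ we may assume $M_N(\infty)\ge0$, so that all loads of $x$ are nonpositive. Lemma \ref{kashin} in Appendix A then gives $\|x\|\le16|x|/\sqrt{\zeta N}$, where $\log(1/\zeta)\sim\log(1/\alpha)$. Put $s=\sqrt{2\log(1/\zeta)}$. Since $\E(\eta_i-s)_+^2\le e^{-s^2/2}/2=\zeta/2$, w.h.p.
\[
\eta\cdot x\le s|x|+\|(\eta-s)_+\|\,\|x\|\le(s+16)|x| .
\]
Thus $\Mo(\infty)\le\lambda\rho(s+16)/\sqrt\alpha$.

\emph{Lower bounds.} Let $L$ be finite. Let $0<\theta<1$ satisfy $(1+\theta)\rho<L$, and suppose that $\alpha\le\theta\rho/(9L)$. For a target value $M$, put $k=\lceil(\rho N+M\sqrt N)/L\rceil$ and $m=\lfloor\theta k\rfloor$. Then $m/8\ge K$, so we can select $\lceil e^K\rceil$ words of the code $\cC_m$ in \eqref{code}.

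Rank the types by decreasing $\eta_i$. Let $Y$ consist of the packings that equal $L$ on the first $k-m$ types, equal $L$ times a selected word on the next $2m$ types, and vanish elsewhere. They have sum $Lk$, norm $\ell=L\sqrt k$, and pairwise inner products at most $(1-\theta/5)\ell^2$. Each uses $k$ of the first $k+m$ types. So w.h.p.\ all of them satisfy
\[
\eta\cdot x\ge(F_\theta(L)-o(1))N,\qquad F_\theta(L)=L\int_{\theta\rho/L}^{(1+\theta)\rho/L}H^{-1}(p)\,dp .
\]
Replace the column means of $G$ by an independent copy $\bar g'$. The resulting matrix $G'$ is standard Gaussian and independent of $Y$, and
\[
\max_\mu(Gx)_\mu=\max_\mu(G'x)_\mu-\bar g'\cdot x-\eta\cdot x/\sqrt K .
\]
A union bound gives $|\bar g'\cdot x|\le2\ell$ on $Y$ w.h.p. By Lemma \ref{spread} in Appendix A, w.h.p.\ some $x\in Y$ has $\max_\mu(G'x)_\mu\le t_0\ell$, where $t_0$ depends only on $\theta$. This packing is feasible whenever $M$ is below the right side of the following bound, which proves it:
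\[
\Mo(L)\ge\frac\lambda{\sqrt\alpha}\Bigl(F_\theta(L)-(t_0+2)\sqrt{\alpha\rho L}\Bigr).
\]
For fixed $L$, let $\alpha\to0$ and then $\theta\to0$. For growing or infinite $L$, use $\theta=1/2$ and the cap $L'=\min\{L,\lfloor1/(\alpha\log(1/\alpha))\rfloor\}$. Then $\alpha L'\to0$ and $\log L'\sim\log\min\{L,1/\alpha\}$. Moreover $F_{1/2}(L')\ge\rho H^{-1}(2\rho/L')\sim\rho\sqrt{2\log L'}$, which completes the proof.
\end{proof}

\section{Summary}

We bounded from both sides the benefit of multiple choices in random GMDKP with equal profits and Gaussian weights. Every increase of a cap $L>\rho$ strictly improves the coefficient $\Mo$. The improvement from one more copy and the improvement from unlimited copies are both $\exp(-\Theta(L^2))$. This accounts for the rapid saturation observed in \cite{NTK}, and shows that very large multiplicities offer no further gain. However, the cap needed to secure a given fraction of $\Mo(\infty)$ diverges as $\alpha\to0$.

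We have not proved that $M_N(L)$ converges, or that the RS formula is correct. Convergence of the medians for finite caps would remove the exceptional sizes from Theorem \ref{inst}. The constants $a$ and $b$ in the exponents do not match, and finding the sharp constant remains open. The proofs also give no efficient algorithm for reaching the optimum.

\appendix
\section{Details of the comparison estimates}

\subsection*{A priori bounds}

The first estimate uses a net argument and the block decomposition familiar from compressed sensing \cite{CRT}.

\begin{lemma}\label{kashin}
Let $\zeta$ be the largest number in $(0,1]$ with $\zeta\log(41e/\zeta)\le\alpha/100$. W.h.p.,
\[
\max_\mu(Gx)_\mu\ge\frac14\|x\|-\frac{4|x|}{\sqrt{\zeta N}}\qquad\text{for all }x\in\R^N .
\]
\end{lemma}

\begin{proof}
Let $\psi(y)$ be the mean of the $\lceil K/2\rceil$ largest entries of $y\in\R^K$. This function is sublinear and $\sqrt{2/K}$-Lipschitz, and its Gaussian mean tends to $\sqrt{2/\pi}>3/4$. For a fixed unit vector $x$, Gaussian concentration gives $\psi(Gx)\ge1/2$ and $\|Gx\|\le2\sqrt K$, except with probability $2e^{-K/64}$.

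Let $k=\lceil\zeta N\rceil$. Take a $1/20$-net in the unit sphere of every $k$-dimensional coordinate subspace. These nets can be chosen with at most $(41eN/k)^k$ points in total, so w.h.p.\ both bounds hold on all of them. By approximation, every $k$-sparse unit vector then satisfies $\|Gx\|\le\frac{40}{19}\sqrt K$. It follows that $|\psi(Gx)|\le3$ and $\psi(Gx)\ge\frac12-\frac3{20}>\frac14$ for such vectors.

Split a general $x$ into blocks $x^{(0)},x^{(1)},\dots$ of $k$ entries, in decreasing order of absolute value. Then $\sum_{j\ge1}\|x^{(j)}\|\le|x|/\sqrt k$. Sublinearity gives
\[
\max_\mu(Gx)_\mu\ge\psi(Gx)\ge\tfrac14\|x^{(0)}\|-3|x|/\sqrt k\ge\tfrac14\|x\|-4|x|/\sqrt k .\qedhere
\]
\end{proof}

\begin{lemma}\label{spread}
For $0<\theta<1$ and $h>0$ there is $t_0=t_0(\theta,h)>0$ with the following property. If $Y$ has at least $e^{hK}$ points, all of norm $\ell$, with pairwise inner products at most $(1-\theta)\ell^2$, then $P_K(Y,t_0\ell)\to1$ as $K\to\infty$, uniformly in $Y$.
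\end{lemma}

\begin{proof}
By scaling and (G), it suffices to treat $\cE(J,\theta)\times\{\sqrt{1-\theta}\}$ with $J=\lceil e^{hK}\rceil$. Given the last column $z$, the $J$ points succeed independently, each with probability
\[
\prod_\mu H\Bigl(\frac{\sqrt{1-\theta}\,z_\mu-t_0}{\sqrt\theta}\Bigr).
\]
The expected logarithm of one factor is finite and tends to $0$ as $t_0\to\infty$. For large $t_0$, the law of large numbers makes the product at least $e^{-hK/2}$ w.h.p. Then some point succeeds w.h.p.
\end{proof}

We also need the Gilbert--Varshamov construction. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Choose words greedily at mutual distance more than $m/4$, and append to each its complement. This gives
\begin{equation}\label{code}
\cC_m\subset\Omega_1(2m,m),\qquad \#\cC_m\ge e^{m/8},\qquad \|y-y'\|^2\ge m/2\quad(y\ne y'\in\cC_m).
\end{equation}
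Below, $L_0=\lfloor\rho\rfloor+1$ is the smallest admissible cap.

\begin{proof}[Proof of Lemma \ref{apriori}]
Choose $c>0$ with $0<\rho-c<L_0(1-2c)$, and let $m=\lfloor cN\rfloor$. For any integer $T=\rho N+O(\sqrt N)$, some vector $q$ satisfies $\cC_m\times\{q\}\subset\Omega_{L_0}(N,T)$. These points have a common norm $\ell\le L_0\sqrt N$ and pairwise inner products at most $\ell^2-m/4$. Lemma \ref{spread} applies with $t_0$ depending only on $\alpha$ and $\rho$. Taking $T=\lfloor\rho N-\lambda t_0L_0\sqrt N\rfloor$ gives $D_N(L)\le D_N(L_0)\le t_0L_0+1$ w.h.p.

By Lemma \ref{kashin} and \eqref{feas}, w.h.p.\ every feasible $x$ satisfies
\[
|x|\Bigl(1-\frac{4\lambda}{\sqrt{\zeta N}}\Bigr)+\frac\lambda4\|x\|\le\rho N .
\]
This gives $D_N(\infty)\ge-5\rho/\sqrt\zeta$. Together with the lower bound on $|x|$ just obtained, it also gives $\|x\|\le R\sqrt N$ for every optimal packing.
\end{proof}

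\subsection*{Cost of noise}

We first pay for the noise with a small fraction of the constraints, by summing them into surrogate constraints in the sense of \cite{Glover}. We then recover the lost constraints by raising the threshold. An exchange of extra rows for margin also appears in \cite{RAC}.

\begin{proof}[Proof of Lemma \ref{noise}]
Put $Y'=Y\times\{\sqrt\Delta\}$. The constants $c_1,c_2,c_3$ below depend only on $r$.

\emph{Step 1.} Write $y=y^\circ+\beta u$. A constraint on $Y$ with threshold $t$ reads
\[
g\cdot y^\circ+\xi\le0,
\]
where $g$ is standard Gaussian in $u^\perp$ and the offset $\xi\sim\mathcal N(-t,\beta^2)$ is independent of $g$. A constraint on $Y'$ has the same form, with offset $\xi'\sim\mathcal N(-t,\beta^2+\Delta)$. Let $f_0$ and $f_\Delta$ be the two offset densities. Differentiating in the variance gives $\int(1+w^2)|f_\Delta(w)-f_0(w)|\,dw\le c_1\epsilon$. A maximal coupling therefore satisfies
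\[
\E\bigl[(1+\xi'^2)\mathbf 1\{\xi\ne\xi'\}\bigr]\le c_1\epsilon .
\]
Call a constraint on $Y$ \emph{strong} if $\xi\ge1$. This has probability at least $p_0=H(r+r^2)$. Put $c_2=4c_1/p_0$ and $K_1=\lfloor K/(1+c_2\epsilon)\rfloor$.

Take an infinite independent sequence of constraints on $Y$. Couple the first $K_1$ offsets to offsets $\xi'_\mu$ as above, and treat the other constraints as spares. If $\xi_\mu=\xi'_\mu$, set $g'_\mu=g_\mu$. Otherwise take the next $j=\lfloor1+\xi_\mu'^2\rfloor$ unused strong spares, and let $g'_\mu$ be the sum of their vectors $g$ divided by $\sqrt j$. Any $y$ satisfying these spares obeys
\[
g'_\mu\cdot y^\circ\le-\sqrt j\le-\xi'_\mu .
\]
Given all the offsets, the $g'_\mu$ are independent standard Gaussians. So the pairs $(g'_\mu,\xi'_\mu)$ form $K_1$ independent constraints on $Y'$.

The variables $1+\xi_\mu'^2$ are uniformly subexponential. By Bernstein's inequality, except with probability exponentially small in $K$, at most $2c_1\epsilon K_1$ strong spares are needed and at least this many occur among the first $K-K_1$ spares. On that event the first $K$ old constraints imply all the new ones. Hence
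\[
P_{K_1}(Y',t)\ge P_K(Y,t)-e^{-\Omega(K)} .
\]

\emph{Step 2.} For nonempty $S\subset Y'$, let $\pi_S(t)=\Prob(\min_{y\in S}g\cdot y>t)$, where $g$ is now standard Gaussian in the whole space. The norms in $Y'$ lie in $[1/r,r+1]$. Using one point of $S$ gives $\pi_S(t)\le H(-r^2)$. Write $\pi_S(t)=H(w)$, so that $w\ge-r^2$. The minimum is $(r+1)$-Lipschitz in $g$, and the ratio $\phi/H$ is increasing. So (I) gives, for $\delta>0$,
\[
\pi_S(t+\delta)\le H\Bigl(w+\frac\delta{r+1}\Bigr)\le e^{-c_3\delta}\pi_S(t),\qquad c_3=\frac{\phi(r^2)}{r+1}.
\]

Start with $K'$ constraints of threshold $t+\delta$. Replace them one at a time by constraints of threshold $t$, each present independently with probability $e^{-c_3\delta}$. At each replacement, condition on the other constraints and let $S$ be the set of points satisfying them. The last display shows that the probability of feasibility does not increase. Consequently
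\[
P_{K'}(Y',t+\delta)\ge P_{K_1}(Y',t)-\Prob\bigl({\rm Bin}(K',e^{-c_3\delta})>K_1\bigr).
\]
Take $\delta=A_2\epsilon$ with $A_2=(c_2+2)/c_3$. The binomial mean is then at most $e^{-\epsilon}K/(1+c_2\epsilon)$, so the last probability is exponentially small in $K$.
\end{proof}

\subsection*{Realization by items}

\begin{proof}[Proof of Proposition \ref{transfer}]
Choose $A_0$ with $(A_0-33)\min\{\rho,L_0-\rho\}\ge32\rho+18$, and put
\[
A_4=17+2A_0L_0^2,\qquad \epsilon_0=\min\{\rho/2,1/A_4\},\qquad A_1=2+A_2A_4+(B+1)A_0 .
\]

\emph{Step 1: raising the probability.} The matrices for which some point of $X\times Z$ has all loads at most $t_N\sqrt N$ have measure at least $N^{-p}$. By (I), w.h.p.\ the actual matrix is within Frobenius distance $\log N$ of this set. Then some point has loads at most $t_N\sqrt N+w_\mu$, where $\|w\|=O(\sqrt N\log N)$.

A centrally symmetric set $Q$ satisfies $\gamma(Q+h)\ge\gamma(Q)e^{-\|h\|^2/2}$, as one sees by averaging the density over $\pm h$. So a fresh Gaussian column $z$ satisfies $\|z+N^{-1/4}w\|_\infty\le\log N$ with probability at least $\exp(-O(\sqrt N\log^2N))$. Among $J_0=\lceil\exp(N^{2/3})\rceil$ fresh columns, one does so w.h.p. Adding $N^{1/4}z$ leaves all loads at most $t_N\sqrt N+N^{1/4}\log N$. With $Z_1=Z\times\cE(J_0,\sqrt N)$, we obtain
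\begin{equation}\label{boost}
P_K\bigl(X\times Z_1,(t+\epsilon)\sqrt N\bigr)\to1 .
\end{equation}

\emph{Step 2: encoding.} The set $Z_1$ has at most $e^{2\epsilon N}$ points, of common squared norm $\tau\le2\epsilon N$. Put $m=\lceil16\epsilon N\rceil$ and choose an injection $f:Z_1\to\cC_m$. It does not decrease distances, since $4\tau\le m/2$. Put
\[
k=N'-N-1-2m,\qquad T'=\bigl\lceil\rho N'-\lambda(t+A_1\epsilon)\sqrt{N'}\bigr\rceil .
\]
For large $N$,
\[
(A_0-33)\epsilon N\le k\le2A_0\epsilon N,\qquad |T'-T-m-\rho k|\le(32\rho+18)\epsilon N .
\]
Thus $0\le T'-T-m\le L_0k$, and we can fix $q\in\Omega_{L_0}(k,T'-T-m)$. Put $\Delta=m+\|q\|^2-\tau$, which lies in $[0,A_4\epsilon N]$. The map
\[
(x,z,\sqrt\Delta)\longmapsto(x,f(z),q)
\]
sends $X\times Z_1\times\{\sqrt\Delta\}$ into $\Omega_L(N',T')$. It preserves norms and does not decrease distances.

\emph{Step 3: comparison.} Let $K'=\lfloor\alpha N'\rfloor\le(1+A_4\epsilon)K$. Apply Lemma \ref{noise} to $(X\times Z_1)/\sqrt N$ with parameter $A_4\epsilon$. Here $u$ is the normalized all-ones vector on the coordinates of $X$, and $\beta=T/\sqrt{N(N+1)}\ge\rho/3$. Together with \eqref{boost} and (G), the lemma shows that w.h.p.\ some point of $\Omega_L(N',T')$ has all $K'$ loads at most
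\[
(t+\epsilon+A_2A_4\epsilon)\sqrt N\le\bigl(t+(A_1-1)\epsilon\bigr)\sqrt{N'} .
\]
By \eqref{feas}, this point is a feasible packing of $T'$ items. Hence $D_{N'}(L)\le t+A_1\epsilon$.
\end{proof}

\section{Regular sizes}

\begin{proof}[Proof of Lemma \ref{regular}]
We omit the cap from the notation. Put
\[
A_3=1+\max\{A_1/A_0,\ 2B/(A_0\epsilon_0)\}.
\]
We first claim that, for every $\chi>0$ and all sufficiently large $N$,
\begin{equation}\label{oneside}
d_{N'}\le d_N+A_3\log(N'/N)\qquad\text{whenever }N'\ge e^\chi N .
\end{equation}
Otherwise there is a sequence of violations with $d_N\to t$ and $\log(N'/N)\to\delta\in[\chi,\infty]$. If $\delta\le A_0\epsilon_0$, this contradicts Proposition \ref{transfer}, applied to \eqref{start} with $Z=\{0\}$ and $\epsilon=\delta/A_0$. If $\delta>A_0\epsilon_0$, it contradicts $|d_N|,|d_{N'}|\le B$.

\emph{Density.} We use the Vitali covering argument on the logarithmic scale. Give $I=[N_1,N_2]$ the length $|I|=\log(N_2/N_1)$. Call $I$ \emph{steep} if $\chi\le|I|\le1$ and $d_{N_1}-d_{N_2}>\Lambda|I|$. Let $\mathcal B_\chi$ be the set of integers lying in a steep interval.

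Consider the steep intervals inside $[N_*,en]$, where $N_*$ is so large that \eqref{oneside} and $|d_N|\le B$ hold beyond it. Go through them in order of decreasing length. Keep an interval if its logarithmic distance from all those already kept is at least $\chi$. Every interval considered then lies in the fivefold dilation of a kept one. Sum the changes of $d$ over the kept intervals, and use \eqref{oneside} on the gaps between them. This gives
\[
\Lambda\sum_{I\ \rm kept}|I|\le A_3\log(en)+2B .
\]
The sum of $1/N$ over a dilated interval exceeds its length by at most the reciprocal of its left endpoint. These errors have a bounded sum, since the kept intervals are geometrically spaced. So $\mathcal B_\chi$ has upper logarithmic density at most $5A_3/\Lambda$.

The sets $\mathcal B_\chi$ increase as $\chi$ decreases. Let $\chi(N)\downarrow0$ and $\mathcal B=\{N:N\in\mathcal B_{\chi(N)}\}$. Since $\mathcal B\cap[1,n]\subset\mathcal B_{\chi(n)}$, the same density bound holds for $\mathcal B$ if $\chi(N)$ decreases slowly enough. The complement of $\mathcal B$ is regular.

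\emph{Concentration.} Take a subsequence of a regular set on which $d_N\to t$. Fix $0<\delta\le A_0\epsilon_0$ and put $N^-=\lfloor e^{-\delta}N\rfloor$. Every limit point of $d_{N^-}$ is at most $t+\Lambda\delta$. Proposition \ref{transfer}, applied from the sizes $N^-$ to the sizes $N$, gives $D_N\le t+(\Lambda+A_3)\delta$ w.h.p. Here $\delta$ can be arbitrarily small.

Conversely, suppose that $\Prob(D_N\le t-\xi)$ stays bounded below on a further subsequence, for some $\xi\in(0,1]$. Then sets as in \eqref{start} attain $t-\xi$. Since $t$ is a floor, \eqref{floor} gives $t\le t-\xi+A\epsilon$ for every $\epsilon\in(0,\epsilon_0]$, which is impossible. Hence $D_N\to t$ in probability.
\end{proof}

\end{document}
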